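# STEP-SIZE THRESHOLDS FOR THE VARIABLE METRIC INERTIAL FORWARD-REFLECTED-BACKWARD METHOD: FROM MONOTONE OPERATORS TO SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable metric inertial forward-reflected-backward method for a solvable inclusion $0\in(A+B)x$ in a real Hilbert space. Here $B$ is monotone and $L$-Lipschitzian, the inertia is $\alpha\in[0,1/3[$, and the metrics are uniformly positive, have finite variation and tend to $U$. The operator $A$ is either a convex subdifferential plus a monotone $\kappa L$-Lipschitzian map with $\kappa<1$, or an arbitrary maximally monotone operator, in which case we put $\kappa=1$. For $\kappa\ge\min\{3/5,1-6\alpha\}$, we prove weak convergence when the step size $\gamma$ satisfies
$$\gamma\|U\|L<\sqrt{\frac{(1-3\alpha)(1+\alpha)}{(1+\kappa)(3-\kappa)}},$$
and we show that this bound is optimal. This gives the exact threshold for monotone variational inequalities when $1/6\le\alpha<1/3$. For the remaining pairs $(\alpha,\kappa)$, the threshold is located within 7%.

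***Keywords:*** monotone inclusion, variational inequality, forward-reflected-backward method, variable metric, inertia, sharp step size.

## 1. Introduction

Saddle point problems, complementarity problems and variational inequalities can be written in the form

$$\text{find } x\in\mathcal H \text{ with } 0\in Ax+Bx, \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $A$ is maximally monotone, and $B:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitzian with $L>0$ (see [1]). We always suppose that (1.1) is solvable. Tseng's method [2] uses two values of $B$ per step. Malitsky and Tam [3] reduced this to one with the forward-reflected-backward iteration

$$x_{k+1}=J_{\gamma A}(x_k-2\gamma Bx_k+\gamma Bx_{k-1}), \tag{1.2}$$

which converges weakly for $\gamma L<1/2$. With inertia $\alpha\in[0,1/3[$, their condition is $\gamma L<(1-3\alpha)/2$. Nguyen Van Dung [4] added decreasing metrics $U_k$ and proved weak convergence for

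$$\gamma\mu L<\frac{1-3\alpha}{2},\qquad \mu=\sup_k\|U_k\|. \tag{1.3}$$

More general momentum schemes are studied in [5, 6].

Shehu [7] showed that the constant $1/2$ for (1.2) is optimal when $A$ is arbitrary. For $B$ equal to $L$ times the planar rotation by $\pi/2$ and $A=\kappa B$, he found the threshold $\gamma L=1/\sqrt{(1+\kappa)(3-\kappa)}$. He identified the skew part of $A$ as the obstruction and left the nonlinear analogue open. Ou, Themelis and Latafat [8] use the structure $A=\partial g$ to handle other reflection coefficients and adaptive steps, but their bound for (1.2) is below $1/2$.

This paper shows how the step size can grow as $A$ approaches a subdifferential. For $\kappa\in[0,1]$, consider the following hypothesis.

**(H$_\kappa$)** Either $\kappa=1$, or $A=\partial g+C$, where $g$ is proper, convex and lower semicontinuous, and $C:\mathcal H\to\mathcal H$ is monotone and $\kappa L$-Lipschitzian.

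Thus (H$_1$) is no restriction, (H$_0$) covers variational inequalities, and (H$_\kappa$) implies (H$_{\kappa'}$) for $\kappa'\ge\kappa$. Put

$$b(\alpha,\kappa)=\sqrt{\frac{(1-3\alpha)(1+\alpha)}{(1+\kappa)(3-\kappa)}},\qquad \kappa_\alpha=\min\Big\{\frac35,\,1-6\alpha\Big\}. \tag{1.4}$$

We prove that $b(\alpha,\kappa)$ is the exact replacement for the right side of (1.3) under (H$_\kappa$) whenever $\kappa\ge\kappa_\alpha$. The endpoint $\kappa=1$ contains the theorem of [4] and needs only two-point inequalities. The main contribution is the range $\kappa<1$, where for every $\alpha\in[0,1/3[$ we obtain steps that are impossible for general $A$. For $\kappa<\kappa_\alpha$ we do not determine the exact threshold, but we prove convergence up to $0.93\,b(\alpha,\kappa)$.

## 2. Preliminaries

### 2.1. Notations

We use the terminology of [1], and $J_A=(\mathrm{Id}+A)^{-1}$. For $\theta>0$, $\mathcal P_\theta(\mathcal H)$ is the set of bounded self-adjoint operators $W\succcurlyeq\theta\,\mathrm{Id}$. We write $\langle x\mid y\rangle_W=\langle Wx\mid y\rangle$, with norm $\|\cdot\|_W$. Throughout, $\alpha\in[0,1/3[$ and $\delta=1-3\alpha$.

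A *path* is a sequence $y=(y_k)_{k\in\mathbb Z}$ in $\mathcal H$ whose increments $\nabla y_k=y_k-y_{k-1}$ vanish for all but finitely many $k$.

For $d\in\ell^2(\mathbb Z;\mathcal H)$, let $\hat d(w)=\sum_kd_kw^k$ for $|w|=1$. Its values lie in the complexification of $\mathcal H$, whose scalar product is linear in the first argument. The sign $\int$ denotes the mean over the unit circle, so Parseval's identity reads $\sum_k\langle e_k\mid d_k\rangle=\int\operatorname{Re}\langle\hat e\mid\hat d\rangle$. We set
$$u=|1-w|^2=2-2\operatorname{Re}w\in[0,4].$$
Then $|2-w|^2=1+2u$, and $\nabla\nabla^*$ acts as multiplication by $u$.

For a path $y$, a map $T:\mathcal H\to\mathcal H$ and a continuous complex function $\Gamma$ on the circle, put
$$Q_\Gamma(T,y)=2\int\operatorname{Re}\big(\Gamma\,\langle\widehat{\nabla Ty}\mid\widehat{\nabla y}\rangle\big).$$

**Definition 2.1.** *A multiplier is a function $\varphi=\varphi_0+\dfrac m{1-i\tau u}$ with constants $\operatorname{Re}\varphi_0\ge0$, $\operatorname{Im}\varphi_0>0$, $m\ge0$ and $\tau>0$. We denote by $\mathcal M(\Gamma)$ the convex hull of the functions*
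$$\Psi[\Gamma,\varphi]=\frac{(\operatorname{Im}\varphi)^2+|\Gamma-\operatorname{Re}\varphi|^2}{\operatorname{Im}\varphi}, \tag{2.1}$$
*where $\varphi$ ranges over all multipliers.*

### 2.2. Technical results

The first lemma uses the monotonicity of an operator at auxiliary points off the path.

**Lemma 2.1.** *Let $T:\mathcal H\to\mathcal H$ be monotone and $\beta$-Lipschitzian, let $y$ be a path, and let $\Psi\in\mathcal M(\Gamma)$. Then*
$$Q_\Gamma(T,y)\ge-\beta\int\Psi\,\|\widehat{\nabla y}\|^2. \tag{2.2}$$

*Proof.* The case $\beta=0$ is trivial. By scaling and convexity, we may take $\beta=1$ and $\Psi=\Psi[\Gamma,\varphi]$. Write $d=\nabla y$ and $e=\nabla Ty$.

Given $h\in\ell^2(\mathbb Z;\mathcal H)$, put $q_k=T(y_k+h_k)-Ty_k$, so that $\|q_k\|\le\|h_k\|$. Monotonicity at consecutive points of $y+h$ gives, in $\ell^2$,
$$\begin{aligned}0&\le2\langle e+\nabla q\mid d+\nabla h\rangle+\tau^{-1}(\|h\|^2-\|q\|^2)\\&\le2\langle e\mid d+\nabla h\rangle+\tau\|\nabla^*(d+\nabla h)\|^2+\tau^{-1}\|h\|^2.\end{aligned}$$
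Choose $h=-\tau\nabla^*f$, where $f=(\mathrm{Id}+\tau^2(\nabla\nabla^*)^2)^{-1}(e+\tau\nabla\nabla^*d)$. With $\lambda=\tau u$, we have $\hat f=(\hat e+\lambda\hat d)/(1+\lambda^2)$. The last inequality becomes
$$\begin{aligned}0&\le\int\Big(2\operatorname{Re}\langle\hat e\mid\hat d-\lambda\hat f\rangle+\lambda\|\hat d-\lambda\hat f\|^2+\lambda\|\hat f\|^2\Big)\\&=\int\frac{2\operatorname{Re}\langle\hat e\mid\hat d\rangle+\lambda(\|\hat d\|^2-\|\hat e\|^2)}{1+\lambda^2}.\end{aligned} \tag{2.3}$$
We also have $2\langle e\mid d\rangle\ge0$ and $\|d\|^2-\|e\|^2\ge0$. Adding these three inequalities with weights $m$, $\operatorname{Re}\varphi_0$ and $\operatorname{Im}\varphi_0$ yields
$$\int\Big(2\operatorname{Re}\varphi\,\operatorname{Re}\langle\hat e\mid\hat d\rangle+\operatorname{Im}\varphi\,(\|\hat d\|^2-\|\hat e\|^2)\Big)\ge0.$$
To obtain (2.2), add the integral of Young's inequality
$$2\operatorname{Re}\big((\Gamma-\operatorname{Re}\varphi)\langle\hat e\mid\hat d\rangle\big)+\operatorname{Im}\varphi\,\|\hat e\|^2+\frac{|\Gamma-\operatorname{Re}\varphi|^2}{\operatorname{Im}\varphi}\|\hat d\|^2\ge0.\qquad\square$$

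**Lemma 2.2.** *Let $y$ be a path, let $g$ be proper and convex, and let $(p_k)$ be bounded with $p_k\in\partial g(y_k)$. Put*
$$h_k=\sum_{j\ge0}2^{-j-1}\nabla y_{k+j},\qquad v_k=h_k-h_{k+1}. \tag{2.4}$$
*Then $\sum_{k\in\mathbb Z}\langle p_k\mid v_k\rangle\ge0$.*

*Proof.* We have $v_k=\frac12(y_k-y_{k-1})+\sum_{j\ge1}2^{-j-2}(y_k-y_{k+j})$. With $g_k=g(y_k)$, it follows that
$$\langle p_k\mid v_k\rangle\ge\tfrac12(g_k-g_{k-1})+\sum_{j\ge1}2^{-j-2}(g_k-g_{k+j}).$$
All sums over $k$ converge absolutely. The right side sums to $(g_{+\infty}-g_{-\infty})\big(\frac12-\sum_{j\ge1}j2^{-j-2}\big)=0$. $\square$

Convergence will be reduced to a scalar inequality for the function
$$\Lambda_t(u)=(1-t)\delta+\alpha u+\frac{3t(1-2\alpha)u}{1+2u}. \tag{2.5}$$

**Definition 2.2.** *A number $\bar\beta>0$ is certified for $(\alpha,\kappa)$ if there are $t\in[0,1[$, with $t=0$ when $\kappa=1$, and functions $\Psi_1\in\mathcal M(w)$ and $\Psi_2\in\mathcal M\big(\frac1{2-w}\big)$ such that*
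$$\Lambda_t\ge\bar\beta\,(\Psi_1+\kappa t\Psi_2)\quad\text{on the unit circle.} \tag{2.6}$$

For $\kappa\in[0,1]$, define
$$\chi=1-\kappa,\qquad c=\frac{\chi+\alpha(3+\kappa)}{2(1-\alpha\kappa)}\in[0,1[,\qquad a=\frac{2(1-\alpha\kappa)}{(1+\kappa)(3-\kappa)},$$
and let $s=\sqrt{1-c^2}$, $w_0=c+is$ and $u_0=2-2c$. Substitution gives
$$u_0=\frac{\delta(1+\kappa)}{1-\alpha\kappa},\qquad4-u_0=\frac{(1+\alpha)(3-\kappa)}{1-\alpha\kappa},\qquad b(\alpha,\kappa)=as, \tag{2.7}$$
$$a(2c-\chi)=2\alpha,\qquad au_0=\frac{2\delta}{3-\kappa},\qquad a\big(1+\kappa+(2-\kappa)u_0\big)=2(1-2\alpha). \tag{2.8}$$

**Lemma 2.3.** *If $\kappa\in[0,1]$ and $\kappa\ge\kappa_\alpha$, then $b(\alpha,\kappa)$ is certified, with $t=\chi(1+2u_0)/(3+\kappa)$.*

*Proof.* The condition $t<1$ is equivalent to $\chi(3-2c)<2$. Since $\chi\le\min\{1,2c\}$, it can fail only when $\chi=2c=1$. That means $\alpha=\kappa=0$, which is excluded.

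Let $\Phi=u_0+cu$. We claim that
$$(1+2u)\Lambda_t=a\big[(1+2u+\kappa t)\Phi-\chi(u-u_0)^2\big]. \tag{2.9}$$
Both sides are polynomials in $u$ of degree at most two. The first relation in (2.8) matches the coefficients of $u^2$. The second, with the definition of $t$, matches the values at $u=0$. At $u=-1/2$, the two sides are $-\frac32t(1-2\alpha)$ and $-\frac34at(1+\kappa+(2-\kappa)u_0)$, which agree by the third relation. This proves (2.9).

For constant multipliers, (2.1) gives
$$\Psi[w,w_0]=\frac\Phi s,\qquad\Psi_2:=\Psi\Big[\frac1{2-w},\frac1{2-w_0}\Big]=\frac\Phi{s(1+2u)}. \tag{2.10}$$
By (2.9), it remains to find a multiplier $\varphi$ with
$$\Phi-s\Psi[w,\varphi]\ge\frac{\chi(u-u_0)^2}{1+2u}. \tag{2.11}$$
If $\kappa=1$, take $\varphi=w_0$. Suppose from now on that $\kappa<1$, so that $c>0$. For a number $\tau>0$ to be chosen, set
$$\ell=s-c\tau u_0,\quad m=c(1+\tau^2u_0^2),\quad X=c+s\tau(u_0-m),\quad\varphi=i\ell+\frac m{1-i\tau u}.$$
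Our choices will give $\ell>0$. We have
$$\varphi-w_0=\frac{i\tau c(1+i\tau u_0)(u-u_0)}{1-i\tau u}.$$
Using $\Phi=2s^2+c(u-u_0)$ and $2\operatorname{Re}w=2c-(u-u_0)$, we obtain
$$\begin{aligned}\operatorname{Im}\varphi\,\big(\Phi-s\Psi[w,\varphi]\big)&=(u-u_0)\operatorname{Im}(\bar w_0\varphi)-s|\varphi-w_0|^2\\&=\frac{\tau c(u-u_0)^2(X+\ell\tau u)}{1+\tau^2u^2}.\end{aligned}$$
Put $\xi=\chi/c$. Since $\operatorname{Im}\varphi=\ell+m\tau u/(1+\tau^2u^2)$, inequality (2.11) follows from
$$P(u):=\ell\tau(2-\xi)u^2+(2X+\ell\tau-\xi m)u+X-\xi\ell/\tau\ge0\qquad(u\ge0). \tag{2.12}$$
For fixed $c$, $\tau$ and $u\ge0$, the quantity $P(u)$ decreases with $\xi$.

From $2c\ge\chi+3\alpha$ we get $\xi\le2$, and $\xi\le4/3$ when $\chi\le6\alpha$. The hypothesis says that $\chi\le6\alpha$ or $\chi\le2/5$. Consequently,
$$\xi\le\frac43,\qquad\text{or else}\qquad c<\frac3{10}\ \text{ and }\ \xi\le\min\Big\{2,\frac2{5c}\Big\}. \tag{2.13}$$

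*Case 1: $c\ge1/2$.* It suffices to treat $\xi=4/3$. Choose $\tau=3s/(5cu_0)$. Then $\ell=2s/5$ and
$$s\tau=\frac{3(1+c)}{10c},\qquad m=\frac{9+16c^2}{25c},\qquad\frac\ell\tau=\frac43c(1-c).$$
With $\nu=2c-1\in[0,1[$, we get $1125(1+\nu)^2P(u)=P_2u^2-P_1u+P_0$, where
$$\begin{aligned}P_2&=90(1+\nu)(3+\nu),\\P_1&=3(37-24\nu+345\nu^2+82\nu^3),\\P_0&=22+26\nu+135\nu^2+1117\nu^3+500\nu^4.\end{aligned}$$
Now (2.12) holds because $P_2>0$ and
$$\frac{4P_0P_2-P_1^2}9=1271+8416\nu-4866\nu^2+167172\nu^3+129031\nu^4+68100\nu^5+13276\nu^6,$$
which is positive since $\nu^2\le\nu$.

*Case 2: $c<1/2$.* Choose $\tau=1/(2\sqrt{c(1-c)})$ and put $z=\sqrt{1+1/c}>\sqrt3$. Then
$$m=1,\qquad\ell\tau=\frac{z-1}2,\qquad\frac\ell\tau=2(z-1)c(1-c),\qquad2X=c(z-1)^2(z+2).$$
All coefficients of $P$ are nonnegative as soon as $\xi\le\min\{\xi_1,\xi_2\}$, where
$$\xi_1=\frac1{4c}+\frac z{4(1-c)},\qquad\xi_2=\frac{3z-1}2-\frac2{z+1}.$$
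The Cauchy–Schwarz inequality gives $\xi_1\ge(1+\sqrt z)^2/4>2.31^2/4>4/3$. Since $\xi_2$ increases with $z$, we also have $\xi_2\ge(1+\sqrt3)/2>4/3$. This settles the first alternative of (2.13). The second follows from these four bounds:

- If $c\le1/5$, then $z>12/5$, so $\xi_1\ge\frac1{4c}+\frac3{5(1-c)}\ge2$.
- The function $c\xi_1=\frac14+\frac{\sqrt{c(1+c)}}{4(1-c)}$ increases with $c$, so $\xi_1\ge\frac2{5c}$ for $c\ge1/5$.
- If $c\le1/4$, then $z\ge\sqrt5$, so $\xi_2\ge\sqrt5>2$.
- If $1/4\le c<3/10$, then $z>2$, so $\xi_2>\frac{11}6>\frac2{5c}$. $\square$

**Lemma 2.4.** *Let $\alpha\le1/6$, $\kappa\in[0,1[$ and $\beta_0=\frac59-\frac{7\alpha}{10}$. The positive solution $\bar\beta$ of $\bar\beta+\frac{4\kappa\bar\beta^2}{9\delta}=\beta_0$ is certified.*

*Proof.* First let $\alpha=0$ and take $\varphi=\frac{3i}5+\frac1{1-5iu/4}$. Then
$$\Psi':=\Psi[w,\varphi]=\frac{144+1000u+850u^2}{5(48+100u+75u^2)},$$
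$$\Lambda_{2/3}-\frac59\Psi'=\frac{u(164-225u+100u^2)}{9(1+2u)(48+100u+75u^2)}\ge0.$$
For $\alpha=1/6$, Lemma 2.3 with $\kappa=0$ has $t=2/3$. It gives $\Lambda_{2/3}\ge\frac{\sqrt7}6\Psi''$ for some $\Psi''\in\mathcal M(w)$. Since $\Lambda_{2/3}$ is affine in $\alpha$, for $\alpha\in[0,1/6]$ we obtain
$$\Lambda_{2/3}\ge\tfrac59(1-6\alpha)\Psi'+\sqrt7\,\alpha\Psi''\ge\beta_0\Psi_1,$$
where $\Psi_1$ is a convex combination of $\Psi'$ and $\Psi''$.

Put $\zeta=\bar\beta/\beta_0\le1$ and $t=2\zeta/3$. Since $\big|\frac1{2-w}-\frac23\big|=\frac13$, the multiplier $(2+i)/3$ gives the constant function $\Psi_2=2/3$. The equation for $\bar\beta$ says that $(1-\zeta)\delta=\bar\beta\kappa t\Psi_2$. Therefore
$$\Lambda_t=\zeta\Lambda_{2/3}+(1-\zeta)(\delta+\alpha u)\ge\bar\beta(\Psi_1+\kappa t\Psi_2).\qquad\square$$

## 3. The method and its convergence

### 3.1. The method and related works

Let $\gamma>0$, and let $(U_k)_{k\in\mathbb N}$ be a sequence in $\mathcal P_\theta(\mathcal H)$ with
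$$\sum_k\|U_{k+1}-U_k\|<+\infty. \tag{3.1}$$
Its norm limit is denoted by $U$. Starting from $x_{-1},x_0\in\mathcal H$, the method of [4] computes
$$x_{k+1}=J_{\gamma U_kA}\big[(1+\alpha)x_k-\alpha x_{k-1}-\gamma U_k(2Bx_k-Bx_{k-1})\big]. \tag{3.2}$$

**Remark 3.1.** In [4], $\mu<+\infty$ and $(1+\eta_k)U_{k+1}\succcurlyeq U_k\succcurlyeq U_{k+1}$ with $(\eta_k)$ summable. This gives $\|U_{k+1}-U_k\|\le\mu\eta_k$, so (3.1) holds and $\|U\|\le\mu$. Condition (3.1) imposes no ordering on the metrics.

**Remark 3.2.** Several of our tools come from earlier work. Lemma 2.2 is a discrete Zames–Falb inequality [9]. Frequency-domain inequalities were applied to optimization methods in [10] and to games in [11]. The continuation in Lemma 3.3 adapts the homotopy idea of Megretski and Rantzer [12]. Lemma 3.1 is the energy computation of [3, 4], stopped before the Cauchy–Schwarz inequality is applied.

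Two-point inequalities are known not to characterize finite subsets of graphs of monotone Lipschitzian operators [13]. The idea of strengthening such inequalities through extra points appears in [14]. Inequality (2.3) is the strengthening that we derive for the present purpose.

### 3.2. Weak convergence

Assume (H$_\kappa$) and put $\beta=\gamma\|U\|L$. Fix $x^\star\in\operatorname{zer}(A+B)$. Replace $x_k$ by $U^{-1/2}(x_k-x^\star)$, and replace $A$ and $B$ by
$$\gamma U^{1/2}\big(A(x^\star+U^{1/2}\,\cdot)+Bx^\star\big)\quad\text{and}\quad\gamma U^{1/2}\big(B(x^\star+U^{1/2}\,\cdot)-Bx^\star\big).$$
Now $0\in A0$, $B0=0$, and $B$ is monotone and $\beta$-Lipschitzian. If $\kappa<1$, transform $C$ in the same way as $B$, and absorb the constants into a linear term of the transformed $g$. Then $A=\partial g+C$, where $C$ is monotone and $\kappa\beta$-Lipschitzian, $C0=0$ and $0\in\partial g(0)$.

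With $W_k=U^{1/2}U_k^{-1}U^{1/2}$ and $d_k=x_k-x_{k-1}$, iteration (3.2) becomes
$$-W_{k-1}(d_k-\alpha d_{k-1})-2Bx_{k-1}+Bx_{k-2}\in Ax_k\qquad(k\ge1). \tag{3.3}$$
Here $W_k\to\mathrm{Id}$ in norm and $\varepsilon:=\sum_k\|W_{k+1}-W_k\|<+\infty$, so $\|W_k-\mathrm{Id}\|\le\varepsilon$. Discarding finitely many iterates makes $\varepsilon$ as small as we wish.

We call a sequence *normalized* if it satisfies (3.3) for some $A$, $B$ and $(W_k)$ with the properties just listed and $\varepsilon\le1/2$. Write $e_k=Bx_k-Bx_{k-1}$ and $\mathbf x_k=(x_k,x_{k-1})\in\mathcal H^2$. Pairing (3.3) with $x_k$ and using $0\in A0$ gives
$$\|x_k\|\le M\|\mathbf x_{k-1}\|, \tag{3.4}$$
where $M$ depends only on $\alpha$ and $\beta$.

**Lemma 3.1.** *Let $(x_k)$ be normalized, let $x\in\operatorname{zer}(A+B)$, and put*
$$V_k(W)=(1-\alpha)\|x_k-x\|_W^2+2\alpha\langle d_k\mid x_k-x\rangle_W-2\langle e_k\mid x_k-x\rangle.$$
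*For $k\ge1$ and $W=W_{k-1}$,*
$$V_k(W)+(1-\alpha)\|d_k\|_W^2-2\alpha\langle d_{k-1}\mid d_k\rangle_W+2\langle e_{k-1}\mid d_k\rangle\le V_{k-1}(W). \tag{3.5}$$

*Proof.* By (3.3),
$$f_k:=-W\big((1-\alpha)d_k+\alpha(d_k-d_{k-1})\big)+e_k-e_{k-1}\in(A+B)x_k. \tag{3.6}$$
Hence $\langle f_k\mid x_k-x\rangle\ge0$. Expand this inequality using
$$2\langle d_k\mid x_k-x\rangle_W=\|x_k-x\|_W^2-\|x_{k-1}-x\|_W^2+\|d_k\|_W^2,$$
and write $x_k-x=(x_{k-1}-x)+d_k$ in the terms containing $d_{k-1}$ or $e_{k-1}$. $\square$

**Lemma 3.2.** *Suppose that $\beta<\bar\beta$, where $\bar\beta$ is certified with parameter $t$. There are $\varepsilon_0>0$, $\rho>1$ and $K_1\ge1$, depending only on $\alpha,\beta,\bar\beta,t$, such that every normalized sequence with $\varepsilon\le\varepsilon_0$ and $\limsup_k\|x_k\|^{1/k}<\rho$ satisfies*
$$\sup_k\|\mathbf x_k\|\le K_1\|\mathbf x_0\|,\qquad\sum_k\|d_k\|^2<+\infty.$$

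*Proof.* The constants in $O(\cdot)$ depend only on $\alpha,\beta,\bar\beta,t$. For $N\ge1$, set
$$I=\|\mathbf x_0\|^2,\qquad S_N=\sum_{k=1}^N\|d_k\|^2,\qquad R_N=\max_{-1\le k\le N}\|x_k\|^2.$$
Define a path by $y_k=0$ for $k\le0$ and $y_k=x_{\min\{k,N\}}$ for $k\ge1$. By (3.4), $\|x_1\|^2+\|x_2\|^2=O(I)$. In particular, $\int\|\widehat{\nabla y}\|^2=S_N+O(I)$.

*Step 1: monotonicity.* Sum (3.5) with $x=0$ over $1\le k\le N$. The differences $V_k(W_k)-V_k(W_{k-1})$ contribute $O(\varepsilon R_N)$. Replacing the remaining metrics by $\mathrm{Id}$ costs $O(I+\varepsilon R_N+\varepsilon S_N)$. Replacing $d,e$ by $\nabla y,\nabla By$ in the sum affects only the terms $k=1,2$ and costs $O(I)$. Since $1-\alpha-2\alpha\operatorname{Re}w=\delta+\alpha u$, Parseval's identity gives
$$V_N(\mathrm{Id})+\int(\delta+\alpha u)\|\widehat{\nabla y}\|^2+Q_w(B,y)\le O(I+\varepsilon R_N+\varepsilon S_N). \tag{3.7}$$

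*Step 2: convexity.* This step is needed only when $t>0$, in which case $\kappa<1$. Define the path
$$\tilde p_k=-(\nabla y_k-\alpha\nabla y_{k-1})-2By_{k-1}+By_{k-2}-Cy_k.$$
For $1\le k\le N$, let $p_k\in\partial g(x_k)$ be the left side of (3.3) minus $Cx_k$. Put $p_k=0$ for $k\le0$ and $p_k=p_N$ for $k>N$. Then $p_k\in\partial g(y_k)$ for all $k$.

We have $\tilde p_k=p_k$ for $k\le0$, and $\tilde p_k-p_k=(W_{k-1}-\mathrm{Id})(d_k-\alpha d_{k-1})$ for $3\le k\le N$. Hence
$$\sum_{k\le N}\|\tilde p_k-p_k\|^2=O(I+\varepsilon^2S_N).$$
The sequence $v$ in (2.4) vanishes for $k>N$ and satisfies $\|v\|_{\ell^2}\le2\|\nabla y\|_{\ell^2}$. Summation by parts and Lemma 2.2 therefore give
$$-\sum_k\langle\nabla\tilde p_k\mid h_k\rangle=-\sum_k\langle\tilde p_k\mid v_k\rangle\le O\big(I+\sqrt{IS_N}+\varepsilon S_N\big).$$
The transforms are $\hat h=\widehat{\nabla y}/(2-\bar w)$ and
$$-\widehat{\nabla\tilde p}=(1-w)(1-\alpha w)\widehat{\nabla y}+w(2-w)\widehat{\nabla By}+\widehat{\nabla Cy}.$$
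Moreover,
$$2\operatorname{Re}\frac{(1-w)(1-\alpha w)}{2-w}=\alpha u+\frac{3(1-2\alpha)u}{1+2u}=\Lambda_1.$$
It follows that
$$\int\Lambda_1\|\widehat{\nabla y}\|^2+Q_w(B,y)+Q_{1/(2-w)}(C,y)\le O\big(I+\sqrt{IS_N}+\varepsilon S_N\big). \tag{3.8}$$

*Step 3: combination.* Add (3.7) and (3.8) with weights $1-t$ and $t$. Apply Lemma 2.1 to $B$ and, if $t>0$, to $C$. By (2.6),
$$\Lambda_t-\beta(\Psi_1+\kappa t\Psi_2)\ge(1-\beta/\bar\beta)\Lambda_t\ge(1-\beta/\bar\beta)(1-t)\delta>0.$$
Also, $V_N(\mathrm{Id})\ge\frac13\|x_N\|^2-O(\|d_N\|^2)$. For small $\varepsilon$, we absorb $\varepsilon S_N$ and, by Young's inequality, $\sqrt{IS_N}$. This gives a constant $K_0\ge1$ with
$$\|x_N\|^2+S_N\le K_0\big(I+\|d_N\|^2+\varepsilon R_N\big)\qquad(N\ge1). \tag{3.9}$$
Require also that $4K_0^2\varepsilon\le1$. Taking the maximum of (3.9) over the indices up to $N$ yields $R_N\le2K_0(I+S_N)$. Substituting this into (3.9) gives
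$$S_N\le K(I+\|d_N\|^2),\qquad K=2K_0+1.$$
Since $\|d_N\|^2=S_N-S_{N-1}$, with $S_0=0$, this is equivalent to
$$S_N-KI\ge\rho^2(S_{N-1}-KI),\qquad\rho^2=\frac K{K-1}.$$
The growth hypothesis implies $S_N=o(\rho^{2N})$. Hence $S_N\le KI$ for every $N$, and $R_N\le K(1+K)I$. Take $K_1=\sqrt{2K(1+K)}$. $\square$

We now remove the growth hypothesis.

**Lemma 3.3.** *If $\beta$ is smaller than a certified number, then every normalized sequence is bounded and satisfies $\sum_k\|d_k\|^2<+\infty$.*

*Proof.* For $\sigma\in[0,1]$, define on $\mathcal H^2$
$$T_\sigma(x,x')=\Big(J_A\big[(1+\alpha)x-\alpha x'-\sigma(2Bx-Bx')\big],\ x\Big).$$
These maps fix $0$, have a common Lipschitz constant $L_0$, and satisfy
$$\|T_\sigma\mathbf z-T_{\sigma'}\mathbf z\|\le3\beta|\sigma-\sigma'|\,\|\mathbf z\|.$$
Their orbits are normalized sequences for $A$, $\sigma B$ and $W_k=\mathrm{Id}$. Thus Lemma 3.2 applies with constants independent of $\sigma$. Call $\sigma$ *good* if $\|T_\sigma^n\mathbf z\|\le K_1\|\mathbf z\|$ for all $n$ and $\mathbf z$.

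For $\sigma=0$, inequality (3.5) with $x=0$ and $\alpha<1/3$ shows that
$$V_k(\mathrm{Id})+\alpha\|d_k\|^2=(1-2\alpha)\|x_k\|^2+\alpha\|x_k+d_k\|^2$$
is nonincreasing. The orbits are bounded, so $0$ is good by Lemma 3.2.

Choose $n$ with $(K_1+1)^{1/n}<\rho$, and then $\eta>0$ with $(L_0+\eta)^n-L_0^n\le1$. Suppose that $\sigma$ is good and that a sequence $(\mathbf z_j)$ satisfies
$$\|\mathbf z_{j+1}-T_\sigma\mathbf z_j\|\le\eta\|\mathbf z_j\|\quad\text{for all }j. \tag{3.10}$$
By induction on $r$, $\|\mathbf z_{j+r}-T_\sigma^r\mathbf z_j\|\le((L_0+\eta)^r-L_0^r)\|\mathbf z_j\|$. Hence $\|\mathbf z_{j+n}\|\le(K_1+1)\|\mathbf z_j\|$, and so $\limsup_j\|\mathbf z_j\|^{1/j}<\rho$.

Every orbit of $T_{\sigma'}$ satisfies (3.10) when $3\beta|\sigma-\sigma'|\le\eta$. By Lemma 3.2, each such $\sigma'$ is good. After finitely many steps, we find that $1$ is good.

For the given normalized sequence, (3.3), (3.4) and the nonexpansiveness of $J_A$ give
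$$\|\mathbf x_{k+1}-T_1\mathbf x_k\|\le\|W_k-\mathrm{Id}\|\,\|d_{k+1}-\alpha d_k\|\le(M+2)\|W_k-\mathrm{Id}\|\,\|\mathbf x_k\|.$$
Some tail therefore satisfies both (3.10) with $\sigma=1$ and $\varepsilon\le\varepsilon_0$. Apply Lemma 3.2 to this tail. $\square$

**Theorem 3.1.** *Let $A$ be maximally monotone, let $B$ be monotone and $L$-Lipschitzian, and let $\operatorname{zer}(A+B)\ne\varnothing$. Let $\alpha\in[0,1/3[$ and $\kappa\in[0,1]$, and assume* (H$_\kappa$) *and* (3.1)*. Suppose that $\beta=\gamma\|U\|L$ satisfies one of the following conditions:*

*(i) $\beta<b\big(\alpha,\max\{\kappa,\kappa_\alpha\}\big)$, with $b$ and $\kappa_\alpha$ as in* (1.4)*;*

*(ii) $\alpha\le\frac16$, $\kappa<1$ and $\displaystyle\beta+\frac{4\kappa\beta^2}{9(1-3\alpha)}<\frac59-\frac{7\alpha}{10}$.*

*Then every sequence generated by* (3.2) *converges weakly to a point of $\operatorname{zer}(A+B)$, and*
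$$\sum_{k\ge1}\Big(\|x_k-x_{k-1}\|^2+\operatorname{dist}^2\big(0,(A+B)x_k\big)\Big)<+\infty.$$

*Proof.* In case (i), replace $\kappa$ by $\max\{\kappa,\kappa_\alpha\}$. By Lemma 2.3 or Lemma 2.4, $\beta$ is smaller than a certified number. The conclusions are invariant under our change of variables and under discarding finitely many iterates, so we may assume that $(x_k)$ is normalized.

By Lemma 3.3, $(x_k)$ is bounded and $\sum_k\|d_k\|^2<+\infty$. The vectors $f_k\in(A+B)x_k$ in (3.6) are therefore square summable. The operator $A+B$ is maximally monotone, so its graph is sequentially closed in the weak–strong topology [1]. Hence every weak sequential cluster point of $(x_k)$ is a zero of $A+B$.

Let $x$ be any zero. By (3.5), the bounded sequence $V_k(W_k)$ satisfies
$$V_k(W_k)\le V_{k-1}(W_{k-1})+M'\big(\|d_k\|^2+\|d_{k-1}\|^2+\|W_k-W_{k-1}\|\big)$$
for some constant $M'$. The last term is summable, so $V_k(W_k)$ converges. Since $d_k\to0$, $e_k\to0$ and $W_k\to\mathrm{Id}$ in norm, $\|x_k-x\|$ converges as well. Opial's lemma [1, Lemma 2.47] gives weak convergence to a zero. $\square$

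**Corollary 3.1.** *In Theorem 3.1, conditions (i) and (ii) may be replaced by $\beta\le0.93\,b(\alpha,\kappa)$. If $\kappa=0$, they may be replaced by $\beta\le0.95\,b(\alpha,0)$.*

*Proof.* Only $\kappa<\kappa_\alpha$ needs attention, so $\alpha<1/6$ and $\kappa<3/5$. We have
$$\Big(\frac59-\frac{7\alpha}{10}\Big)^2-0.95^2\,b(\alpha,0)^2\ge0.0078-0.177\alpha+1.39\alpha^2>0. \tag{3.11}$$
This gives (ii) when $\kappa=0$.

If $\kappa\ge1/5$, then $b(\alpha,\kappa_\alpha)\ge b(\alpha,3/5)\ge\sqrt{7/8}\,b(\alpha,\kappa)>\beta$, so (i) holds.

If $0<\kappa<1/5$, then $(1+\kappa)(3-\kappa)\ge3(1+0.29\kappa)^2$ and $\frac{4\beta}{9\delta}\le0.93\cdot\frac{4\sqrt7}{27}<0.37$. The left side of the inequality in (ii) is thus at most
$$0.93\,b(\alpha,0)\,\frac{1+0.37\kappa}{1+0.29\kappa}<0.95\,b(\alpha,0),$$
and (3.11) applies. $\square$

### 3.3. Sharpness

The following example extends the rotations of [7] to the inertial method.

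**Theorem 3.2.** *Let $\alpha\in[0,1/3[$ and $\kappa\in[0,1]$, and let $\gamma,\mu,L>0$ satisfy $\gamma\mu L\ge b(\alpha,\kappa)$. There is a solvable problem* (1.1) *in $\mathbb R^2$ satisfying* (H$_\kappa$) *for which* (3.2)*, with $U_k=\mu\,\mathrm{Id}$, has a nonconvergent orbit.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and write $b=b(\alpha,\kappa)$. Take $Bx=\frac{ib}{\gamma\mu}x$ and $A=\kappa B$. Both maps are monotone, $B$ is $L$-Lipschitzian, (H$_\kappa$) holds with $g=0$, and $0$ is a solution.

The sequence $x_k=w_0^{-k}$ does not converge, because $|w_0|=1$ and $w_0\ne1$. It satisfies (3.2) precisely when
$$(1-w_0)(1-\alpha w_0)+ib\big(\kappa+w_0(2-w_0)\big)=0.$$
Since $w_0(2-w_0)=1+u_0w_0$ and $b=as$, the real and imaginary parts of the left side are
$$\frac{u_0}2(\delta+\alpha u_0-2bs)\qquad\text{and}\qquad s\big[a(1+\kappa+cu_0)-(1-\alpha+\alpha u_0)\big].$$
By (2.7), both $\delta+\alpha u_0$ and $2bs$ equal $\delta(1+\alpha)/(1-\alpha\kappa)$. By (2.8),
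$$a(1+\kappa+cu_0)=\frac{2(1-\alpha\kappa)+\chi\delta}{3-\kappa}+\alpha u_0=1-\alpha+\alpha u_0.$$
Thus both parts vanish. $\square$

**Remark 3.3.** For $\kappa\ge\kappa_\alpha$, Theorems 3.1 and 3.2 show that $\gamma\|U\|L<b(\alpha,\kappa)$ is necessary and sufficient for convergence over all problems and metrics considered here. Since $b(\alpha,1)\ge(1-3\alpha)/2$, with strict inequality for $\alpha>0$, Theorem 3.1 contains [4, Theorem 3.1]. The table compares the bounds on $\gamma L$ for $U_k=\mathrm{Id}$, rounded to three decimals.

| $\alpha$ | Bound in [3, 4] | General $A$ (exact) | $A=\partial g$: convergence below | $A=\partial g$: failure possible from |
|---|---|---|---|---|
| 0 | 0.500 | 0.500 | 0.556 | 0.577 |
| 0.1 | 0.350 | 0.439 | 0.486 | 0.507 |
| 0.2 | 0.200 | 0.346 | 0.400 | 0.400 |
| 0.3 | 0.050 | 0.180 | 0.208 | 0.208 |

In particular, the original method (1.2) converges on every solvable monotone $L$-Lipschitzian variational inequality for $\gamma L<5/9$.

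## 4. Conclusions

The admissible step size of the variable metric inertial forward-reflected-backward method depends on how far the backward operator is from a subdifferential. Under (H$_\kappa$) and finite variation of the metrics, the exact threshold is $b(\alpha,\kappa)$ whenever $\kappa\ge\min\{3/5,1-6\alpha\}$, and hence for every $\kappa$ when $1/6\le\alpha<1/3$. For the other parameters, it lies between $0.93\,b(\alpha,\kappa)$ and $b(\alpha,\kappa)$. Its exact value there, including at $\alpha=\kappa=0$, is not settled in this paper.

**REFERENCES**

[1] Bauschke HH & Combettes PL, (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer.

[2] Tseng P, (2000). A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2), 431–446.

[3] Malitsky Y & Tam MK, (2020). A forward-backward splitting method for monotone inclusions without cocoercivity. *SIAM Journal on Optimization*, 30(2), 1451–1472.

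[4] Nguyen VD, (2024). A variable metric inertial forward-reflected-backward method for solving monotone inclusions. *HNUE Journal of Science, Natural Science*, 69(1), 3–13.

[5] Morin M, Banert S & Giselsson P, (2021). Nonlinear forward-backward splitting with momentum correction. arXiv:2112.00481.

[6] Roldán F & Vega C, (2024). Relaxed and inertial nonlinear forward-backward with momentum. arXiv:2412.02045.

[7] Shehu Y, (2026). The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.

[8] Ou H, Themelis A & Latafat P, (2026). An adaptive linesearch-free method for monotone variational inequalities under local Lipschitz continuity. arXiv:2609.15936.

[9] Zames G & Falb PL, (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6(1), 89–108.

[10] Lessard L, Recht B & Packard A, (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 57–95.

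[11] Zhang G, Bao X, Lessard L & Grosse R, (2021). A unified analysis of first-order methods for smooth games via integral quadratic constraints. *Journal of Machine Learning Research*, 22.

[12] Megretski A & Rantzer A, (1997). System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42(6), 819–830.

[13] Ryu EK, Taylor AB, Bergeling C & Giselsson P, (2020). Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 30(3), 2251–2271.

[14] Rubbens A, Hendrickx JM & Taylor A, (2025). A constructive approach to strengthen algebraic descriptions of function and operator classes. arXiv preprint.
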